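# The Price of One Transmitter per Stage in Multicast with Mutual Information Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the delivery of a packet to $k$ destinations in a static wireless network with fixed powers, time-orthogonal transmissions and ideal rateless codes. Urgaonkar and Neely showed that, for one destination, an optimal schedule changes transmitter only when some node decodes. They stated the same property for broadcast. We show that it fails for broadcast, already on a five node line, and determine how much delay it can cost. For arbitrary link capacities and any number of relays, the best such schedule is within a factor $\min\{k,\ln k+3.6\}$ of the optimum. If $m$ changes of transmitter are allowed at other times, the factor is at most $\ln q+28$, where $q=\max\{1,k/(m+1)\}$. For large $q$, we construct broadcast networks with symmetric $0/1$ capacities on which the factor is at least $\ln q-O(\ln\ln q)$, so both logarithmic bounds have the best possible leading term. Finally, in directed networks with just two destinations, exact optimality can require a number of such changes that is linear in the network size.

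## I. Introduction

With rateless codes, a receiver can combine what it overhears from many transmitters and decode once the accumulated mutual information reaches the packet size [1][2]. The decoding instants divide a schedule into *stages*. Within a stage, the nodes that hold the packet may share the channel in any proportion. A much simpler option is to give each stage to a single transmitter. Such a schedule needs no timers, since every transmission is ended by a one-bit acknowledgment, and its delay can be evaluated without solving a linear program.

Urgaonkar and Neely [1, Theorem 1] proved that one transmitter per stage is optimal for unicast. They also stated this for broadcast [1, Theorem 4], and derived an algorithm that searches through all such schedules. The broadcast statement is incorrect. Appendix B gives a counterexample with five equally spaced nodes on a line. This raises a natural question: how much can be lost by using one transmitter per stage, and does the loss grow with the size of the network or only with the number of destinations?

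In this paper, we answer this question for multicast to $k$ destinations. First, we show that the loss is at most a factor $\min\{k,\ln k+3.6\}$, however many relays there are (Section III). Second, we allow $m$ changes of transmitter inside stages and bound the loss by $\ln q+28$, where $q=\max\{1,k/(m+1)\}$ (Section IV). Third, we show that the term $\ln q$ cannot be improved, and that no bounded $m$ restores exact optimality even for $k=2$ (Section V). In particular, the worst case approximation ratio of the broadcast algorithm of [1] with $n$ receivers is $(1+o(1))\ln n$.

Linear programs for a fixed decoding order are developed in [2] for mutual information accumulation and in [3] for energy accumulation. The unicast structure appears as the *wavepath* property in [4]. Set cover is used in [5] to prove computational hardness for delay constrained cooperative broadcast, and [6] compares broadcast with and without accumulation in planar networks. Our comparison is different, since both schedules accumulate information and neither is limited in computation. The work closest to ours is [1], and we know of no earlier bounds on this loss for $k\ge2$.

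For one layer of relays with $0/1$ capacities, our question becomes the comparison of integral and fractional set covers studied by Lovász [7]. Our lower bound uses this connection and a standard random construction, as in Alon [8]. The main difficulty is in the upper bound. A relay must decode before it can help, so every relay acts as another covering constraint. Direct randomized rounding [9] therefore loses the logarithm of the number of *relays*.

We avoid this by moving all the transmission time to about $2k$ randomly chosen nodes. Each chosen node is reached along a unicast route, and we pay only for the information that the route still lacks. The earlier chosen nodes leave so little missing that all the routes together cost a constant times the optimum. The route weights are built by dual ascent, in the spirit of [10], and the use of a random sample to cut long paths is familiar from [11].

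The results also apply to minimum energy multicast with energy accumulation, on reading durations as energies and capacities as normalized channel gains.

## II. Network Model

We use the model of [1]. There is a source $s$ and $n$ other nodes, among which is a set $\mathcal D$ of $k\ge1$ destinations. Unicast is the case $k=1$ and broadcast is the case $k=n$.

Channels and powers are fixed. The link from $i$ to $j$ has a finite capacity $C_{ij}\ge0$, known to the scheduler, and $C_{ii}=0$. No symmetry or geometry is assumed. Every destination is reachable from $s$ over links of positive capacity.

The packet size is normalized to $1$, and one node transmits at a time. The *residual* $r_j$ is the information that node $j$ still needs. Initially $r_s=0$, and $r_j=1$ for all other nodes. While node $i$ transmits, every positive residual $r_j$ decreases at rate $C_{ij}$. Node $j$ *decodes* at the instant $r_j$ reaches $0$, and may transmit from then on. The *state* of the network is the vector of residuals.

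## III. Multicast with One Transmitter per Stage

### A. Stage and Transmission Structure

A *schedule* is a finite sequence of consecutive transmissions, each by a node that holds the packet, at the end of which all destinations have decoded. A node may transmit more than once. The *delay* is the total length of the schedule.

We call a transmission *timed* if no node decodes at the instant it ends, and *untimed* otherwise. We may always merge consecutive transmissions of the same node and stop when the last destination decodes. After this is done, the timed transmissions correspond exactly to the changes of transmitter in the interior of a stage.

Let $T_{opt}$ be the infimum of the delay over all schedules, and let $T_m$ be the infimum over schedules with at most $m$ timed transmissions. Thus $T_0$ is the best delay with one transmitter per stage. For broadcast, it is the value computed by the algorithm of [1, Section V-D].

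### B. Problem Formulation

We wish to determine
$$
G(k,m)=\sup\frac{T_m}{T_{opt}},
$$
where the supremum is over networks of every size with $k$ destinations.

For the upper bounds, fix any *reference schedule* and let $Z$ be its delay. Index the source by $0$. Index the nodes that decode under this schedule by $1,\dots,n'$ in decoding order, breaking ties arbitrarily. Let $x_i$ be the total transmission time of node $i$. A node is decoded by transmissions from nodes of smaller index, so
$$
\sum_{i=0}^{n'}x_i=Z,\qquad \sum_{i<j}x_iC_{ij}\ge1\quad\forall j\in\{1,\dots,n'\}. \tag{1}
$$
We use nothing else about the reference schedule. The schedules that we construct may decode the nodes in a different order, but the indices stay fixed.

### C. Bounding the Loss

**Theorem 1.** *In every network with $k$ destinations,*
$$
T_0\le\min\{k,\ \ln k+3.6\}\;T_{opt}.
$$

For $k=1$ this is the unicast theorem of [1]. For larger $k$, the bound depends on neither the number of relays, nor the number of hops, nor the range of the capacities.

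The proof uses two operations: *delivery*, which brings the packet to a specified node, and a *turn*, which imitates a transmission of specified length. We first construct the routes used for delivery.

**Lemma 1.** *For each $v\in\{1,\dots,n'\}$ there are nodes $v=v_1>v_2>\dots>v_p>v_{p+1}=0$ and weights $y_1,\dots,y_p>0$ with the following properties. Define*
$$
w_i^t=\sum_{l\le t:\ v_l>i}y_l\,C_{iv_l},\qquad \theta_t=\sum_{l\le t}y_l .
$$
*Then, for every $t\in\{1,\dots,p\}$:*

*(a) $w_i^t\le1$ for all $i$, with equality for $i=v_{t+1}$.*

*(b) $\theta_t\le\sum_i x_iw_i^t\le Z$.*

*Proof (Lemma 1):* Start with $v_1=v$ and $w_i^0=0$. Suppose that $v_t>0$ and that $w_i^{t-1}<1$ for all $i<v_t$. By (1), some $i<v_t$ has $C_{iv_t}>0$. Increase $y_t$ from zero until $w_i^t=1$ for some $i<v_t$, and let $v_{t+1}$ be the smallest such $i$.

Then $w_i^t<1$ for all $i<v_{t+1}$, so the construction continues until it reaches node $0$. Step $t$ does not change $w_i$ for $i\ge v_t$. This gives (a).

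For (b), multiply the constraint of $v_l$ in (1) by $y_l$, sum over $l\le t$, and apply (a). ∎

Fix one such route for every $v$. In a given state, let $U_t=1$ if none of $v_1,\dots,v_t$ has decoded, and let $U_t=0$ otherwise. Define
$$
B_v=\sum_{t=1}^p y_t\,U_t\,r_{v_t},\qquad D_v=\sum_{t=1}^p y_t\,U_t . \tag{2}
$$
Neither quantity can increase over time, whichever nodes transmit. By Lemma 1(b), we have $B_v\le D_v\le Z$.

**Lemma 2.** *From any state, the packet can be brought to $v$ by untimed transmissions of total length at most $B_v$.*

*Proof (Lemma 2):* If $v$ has decoded, there is nothing to do. Otherwise, let $t$ be the largest index with $U_t=1$. Then $v_{t+1}$ holds the packet. Let it transmit until one of $v_1,\dots,v_t$ decodes.

During this transmission, $B_v=\sum_{l\le t}y_lr_{v_l}$ decreases at rate $w^t_{v_{t+1}}=1$. Hence the transmission ends, it is untimed, and its length is at most the decrease in $B_v$. The index $t$ is now smaller, and we repeat until $v$ decodes. ∎

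We call this procedure *delivery to $v$*. Next, let $i$ be a node that holds the packet. A *turn of $i$ with budget $b$* proceeds as follows, starting from $\beta=b$.

1. If no undecoded node $j$ has $C_{ij}>0$, stop. Otherwise, let $\tau$ be the minimum of $r_j/C_{ij}$ over these nodes.
2. If $\tau\le\beta$, node $i$ transmits for time $\tau$. Subtract $\tau$ from $\beta$ and return to Step 1.
3. If $\tau>\beta$, toss an independent coin. With probability $\beta/\tau$, node $i$ transmits for time $\tau$. Stop in either case.

Every transmission in a turn is untimed.

**Lemma 3.** *A turn of $i$ with budget $b$ has expected length at most $b$. If $r_j$ and $r_j'$ are the residuals of node $j$ before and after the turn, then*
$$
\mathbb E[r_j']\le r_j\max\{0,\,1-bC_{ij}\}.
$$
*In particular, if $bC_{ij}\ge1$, then $j$ holds the packet after the turn with probability one.*

*Proof (Lemma 3):* The turn is deterministic until Step 3. If it stops in Step 1, its length is at most $b$. If it reaches Step 3, its expected length is exactly $b$.

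The inequality is immediate if $C_{ij}=0$, or if $j$ holds the packet by the end of the deterministic part. In the remaining case, the turn reaches Step 3. Its last transmission ends no later than the decoding of $j$, so $r_j$ decreases at rate $C_{ij}$ throughout the turn. Since $r_j\le1$,
$$
\mathbb E[r_j']=r_j-bC_{ij}\le r_j(1-bC_{ij}).\qquad ∎
$$

### D. A Randomized Algorithm

Fix $\lambda>0$, and set $\nu=2k/Z$ and $b=\lambda/\nu$. Draw independent Poisson random variables $N_0,\dots,N_{n'}$, where $N_i$ has mean $\nu x_i$. The algorithm visits the nodes $v=0,1,\dots,n'$ in order and does the following at each.

1. If $v\ne0$, and either $v\in\mathcal D$ or $N_v\ge1$, perform delivery to $v$.
2. Give $v$ a total of $N_v$ turns, each with budget $b$.

The algorithm can be run from any state. It brings the packet to every destination and makes no timed transmission. Delivery to $v$ is performed with probability at most
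$$
\pi_v=\mathbf 1[v\in\mathcal D]+\nu x_v,\qquad\text{where}\quad\sum_{v=1}^{n'}\pi_v\le3k. \tag{3}
$$

**Lemma 4.** *Let $D_v^0$ be the value of $D_v$ in the starting state. The expected total length of the transmissions made by the algorithm is at most*
$$
\Big(\lambda+\frac32\Big)Z+e^{-\lambda}\sum_{v=1}^{n'}\pi_vD_v^0 .
$$

*Proof (Lemma 4):* By Lemma 3, the turns have expected total length at most $b\sum_i\nu x_i=\lambda Z$. We claim that, at the start of the visit to any $v\ge1$,
$$
\mathbb E[B_v]\le\frac1\nu+e^{-\lambda}D_v^0 . \tag{4}
$$
The state at that moment is independent of $N_v$. By Lemma 2, the expected time spent on delivery to $v$ is therefore at most $\pi_v\mathbb E[B_v]$. Since $3k/\nu=3Z/2$, the lemma follows from (3) and (4).

To prove (4), fix $v$ and an index $t$ on its route. Let $X_t=U_tr_{v_t}$, and let $U_t^0$ be the value of $U_t$ in the starting state. Define
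$$
S_t=\{i<v:\ bC_{iv_l}\ge1\text{ for some }l\le t\}.
$$
These sets increase with $t$. For $i<v$, put $a_i=1$ if $i\in S_t$, and put $a_i=bC_{iv_t}<1$ otherwise.

By Lemma 3, a turn of a node in $S_t$ leaves $U_t=0$. A turn of any other node $i<v$ multiplies $r_{v_t}$ by at most $1-a_i$ in conditional expectation. In both cases, the conditional expectation of $X_t$ after the turn is at most $1-a_i$ times its value before the turn. Deliveries cannot increase $X_t$. Hence, at the start of the visit to $v$,
$$
\mathbb E[X_t\mid N_0,\dots,N_{v-1}]\le U_t^0\prod_{i<v}(1-a_i)^{N_i},
$$
with the convention $0^0=1$. Averaging over the Poisson variables gives
$$
\mathbb E[X_t]\le U_t^0\exp\Big(-\nu\sum_{i\in S_t}x_i-\lambda\sum_{i<v,\ i\notin S_t}x_iC_{iv_t}\Big). \tag{5}
$$

We now bound the two sums in (5). Let
$$
f_t=\min\Big\{1,\sum_{i\in S_t,\ i<v_t}x_iC_{iv_t}\Big\},\qquad F_t=\sum_{l\le t}y_lf_l,\qquad F_0=0 .
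$$
By the constraint of $v_t$ in (1), the second sum is at least $1-f_t$. For the first sum, the inclusion $S_l\subseteq S_t$ for $l\le t$ and Lemma 1(a) give
$$
F_t\le\sum_{l\le t}y_l\sum_{i\in S_t,\ i<v_l}x_iC_{iv_l}=\sum_{i\in S_t}x_iw_i^t\le\sum_{i\in S_t}x_i .
$$
By convexity, $e^{-\lambda(1-f)}\le e^{-\lambda}+f$ for $f\in[0,1]$. Thus (5) yields
$$
\mathbb E[X_t]\le U_t^0\,e^{-\nu F_t}\big(e^{-\lambda}+f_t\big)\le e^{-\lambda}U_t^0+f_te^{-\nu F_t}.
$$
Multiply by $y_t$ and sum over $t$. Since $y_tf_t=F_t-F_{t-1}$ and $e^{-\nu z}$ is decreasing in $z$,
$$
\mathbb E[B_v]\le e^{-\lambda}D_v^0+\sum_{t=1}^p(F_t-F_{t-1})e^{-\nu F_t}\le e^{-\lambda}D_v^0+\int_0^\infty e^{-\nu z}\,dz .
$$
This is (4). ∎

*Proof (Theorem 1):* Performing delivery to each destination, one after another, gives $T_0\le kZ$ by Lemma 2.

For the other bound, run the algorithm from the initial state with $\lambda=\ln(3k)$. Since $D_v^0\le Z$, Lemma 4 and (3) bound the expected delay by
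$$
\Big(\ln(3k)+\frac32+1\Big)Z<(\ln k+3.6)\,Z .
$$
Some outcome has delay at most this expectation. The theorem follows by taking the infimum over reference schedules. ∎

## IV. Multicast with Limited Time Sharing

We next allow $m$ timed transmissions. Throughout, let $q=\max\{1,k/(m+1)\}$.

**Theorem 2.** *In every network with $k$ destinations, and for every integer $m\ge0$,*
$$
T_m\le(\ln q+28)\,T_{opt}.
$$

Thus $k-1$ timed transmissions give a constant factor in networks of any size. The proof spends the timed transmissions in a preliminary pass, which reduces each $D_v$ to $O(Z/(m+1))$ in expectation. The algorithm of Section III-D can then use a smaller $\lambda$. We have not tried to optimize the additive constant.

*Proof (Theorem 2):* Let $b'=4Z/(m+1)$. Draw independent Poisson variables $N_i'$ with means $2x_i/b'$. Visit $v=0,1,\dots,n'$ in order. If $N_v'\ge1$, perform delivery to $v$ (unless $v=0$), and then let $v$ make one transmission of length $N_v'b'$.

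This pass makes at most $\sum_iN_i'$ timed transmissions. The mean of this sum is $(m+1)/2$. By Markov's inequality, the event
$$
\mathcal A=\Big\{\sum_iN_i'\le m\Big\}
$$
has probability at least $1/2$.

For $v\ge1$, let $D_v'$ be the value of $D_v$ at the start of the visit to $v$. Suppose that $U_t=1$ at that moment. All nodes $i<v$ have been visited, so
$$
\sum_{i<v_l}N_i'\,b'\,C_{iv_l}<1\qquad\forall l\le t .
$$
Multiplying by $y_l$ and summing gives $\sum_iN_i'w_i^t<\theta_t/b'$.

Now apply Markov's inequality to $\exp(-\sum_iN_i'w_i^t)$. Using Lemma 1 and the inequality $1-e^{-w}\ge(1-1/e)w$ for $w\in[0,1]$, we obtain
$$
\begin{aligned}
\Pr[U_t=1]&\le\exp\Big(\frac{\theta_t}{b'}-\frac2{b'}\sum_ix_i\big(1-e^{-w_i^t}\big)\Big)\\
&\le\exp\Big(-\Big(1-\frac2e\Big)\frac{\theta_t}{b'}\Big)\le e^{-\theta_t/(4b')}.
\end{aligned}
$$
With $\theta_0=0$, it follows that
$$
\mathbb E[D_v']\le\sum_{t=1}^p(\theta_t-\theta_{t-1})\,e^{-\theta_t/(4b')}\le4b'. \tag{6}
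$$

Delivery to $v$ takes time at most $D_v'$, and $D_v'$ is independent of $N_v'$. The length $\Lambda$ of the pass therefore satisfies
$$
\mathbb E[\Lambda]\le\sum_v\frac{2x_v}{b'}\,(b'+4b')=10Z .
$$

Set $\lambda=\ln(96q)$ and define the nonnegative random variable
$$
W=\Lambda+e^{-\lambda}\sum_{v=1}^{n'}\pi_vD_v' .
$$
By (3) and (6),
$$
\mathbb E[W]\le10Z+\frac{1}{96q}\cdot3k\cdot\frac{16Z}{m+1}\le10.5\,Z .
$$
Hence $\mathbb E[W\mid\mathcal A]\le21Z$, and we can fix an outcome in $\mathcal A$ with $W\le21Z$.

Run the algorithm of Section III-D from the resulting state. It adds no timed transmission. Since $D_v$ never increases, we have $D_v^0\le D_v'$. By Lemma 4, the expected delay of the combined schedule is at most
$$
W+\Big(\lambda+\frac32\Big)Z\le(\ln q+\ln96+22.5)\,Z<(\ln q+28)\,Z .
$$
We conclude as in the proof of Theorem 1. ∎

## V. Networks that Require Time Sharing

### A. A Matching Lower Bound for Broadcast

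**Theorem 3.** *There are absolute constants $q_0$ and $c_0$ with the following property. For all $k$ and $m$ with $q\ge q_0$, there is a broadcast network with $n=k$ and $C_{ij}=C_{ji}\in\{0,1\}$ in which*
$$
T_m\ge(\ln q-5\ln\ln q-c_0)\,T_{opt}.
$$

Together with Theorem 2, this shows that
$$
G(k,m)=(1+o(1))\ln\frac{k}{m+1}\qquad\text{as }\frac k{m+1}\to\infty .
$$
Thus, additional relays and asymmetric links do not increase the leading term. For $m=0$, Theorems 1 and 3 place the worst case ratio of the broadcast algorithm of [1] between $\ln n-O(\ln\ln n)$ and $\ln n+3.6$.

We use the following form of the gap between integral and fractional covers. The construction is standard [8], and Appendix A gives the proof with the parameters that we need.

**Lemma 5.** *Let $M$ be a sufficiently large integer, and set $u=\lceil(\ln M)^2\rceil$ and $g=\lfloor\ln(M/(2u^2))\rfloor-2$. There is a bipartite graph with $u^2$ inner nodes and $M-u^2$ outer nodes in which every outer node has exactly $u$ neighbors, and every set of at most $gu$ inner nodes leaves some outer node without a neighbor in the set.*

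*Proof (Theorem 3):* Let $c=(m+1)\lceil\ln q\rceil$ and $M=\lfloor k/c\rfloor=\lfloor q/\lceil\ln q\rceil\rfloor$. Take $c$ disjoint copies of the graph in Lemma 5. Join the source to every inner node and to $k-cM$ further nodes. Give every edge capacity $1$ in both directions, and give all other links capacity $0$.

The broadcast is complete if the source transmits for time $1$ and every inner node then transmits for time $1/u$. Hence $T_{opt}\le1+cu$.

Now consider a schedule with at most $m$ timed transmissions. Only the source can transmit before time $1$, and all its neighbors decode at time $1$. At least $c-m$ copies contain no node that makes a timed transmission. Fix such a copy.

We claim that every transmission by one of its inner nodes has length exactly $1$ and leaves all its outer nodes with residual $0$ or $1$. These outer nodes hear only the inner nodes of the copy, so by induction their residuals are $0$ or $1$ when such a transmission starts. The only undecoded nodes that hear the transmitter are its outer neighbors with residual $1$. They all decode exactly one time unit later, and an untimed transmission must end at that instant. This proves the claim.

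Every outer node must have a neighbor that transmits. By Lemma 5, the copy therefore uses more than $gu$ time units. Consequently,
$$
\frac{T_m}{T_{opt}}\ge\frac{(c-m)gu}{1+cu}\ge g\Big(1-\frac1{\ln q}\Big)\Big(1-\frac1u\Big)\ge g-2,
$$
where the last step uses $g\le\ln q$ and $g\le u$. Finally,
$$
g=\ln M-4\ln\ln M-O(1)=\ln q-5\ln\ln q-O(1).\qquad ∎
$$

### B. Exact Solution for a Ladder Topology

Theorem 2 gives a constant factor with a number of timed transmissions that does not depend on $n$. The next result shows that exact optimality cannot be obtained in this way.

**Theorem 4.** *For every integer $L\ge1$, there is a directed network with $n=2L+2$ and two destinations in which every optimal schedule has at least $L$ timed transmissions.*

*Proof (Theorem 4):* The nodes are $(t,1)$ and $(t,2)$ for $0\le t\le L$, and the destinations are $(L,1)$ and $(L,2)$. The source has links of capacity $1$ to $(0,1)$ and $(0,2)$. Let $\delta=1/(2L+2)$. The link from $(t-1,i)$ to $(t,j)$ has capacity $1-\delta$ if $i=j$, and capacity $\delta$ otherwise. There are no other links.

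If the source and each relay transmit for time $1$, in order of $t$, the delay is $2L+1$. Consider any schedule with delay at most $2L+1$. Since $\delta(2L+1)<1$, node $(t,j)$ cannot decode unless $(t-1,j)$ transmits. Working back from the destinations, all nodes must decode.

For $1\le t\le L$, let $z_1$ and $z_2$ be the total transmission times of $(t-1,1)$ and $(t-1,2)$. Then
$$
(1-\delta)z_1+\delta z_2\ge1,\qquad \delta z_1+(1-\delta)z_2\ge1,
$$
so $z_1+z_2\ge2$. The source needs time $1$, and hence $T_{opt}=2L+1$. In an optimal schedule both inequalities are tight, which forces $z_1=z_2=1$.

Neither $(t,1)$ nor $(t,2)$ can then decode until both transmitters have finished, and no other node hears them. The last transmission of whichever finishes first is therefore timed. This happens for each of the $L$ values of $t$. ∎

## VI. Conclusions

We determined, to leading order, the worst case cost of restricting time sharing in multicast with mutual information accumulation. One transmitter per stage is optimal for a single destination. For $k$ destinations it can lose a factor $(1+o(1))\ln k$, and never more, whatever the number of relays. Allowing $m$ timed transmissions replaces $k$ by $k/(m+1)$ when this ratio is large.

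Three questions remain open. Our bounds differ by an additive $O(\ln\ln q)$. We do not know whether $G(k,m)\to1$ as $m\to\infty$ for fixed $k$. Finally, the networks of Theorem 3 are not geometric, so the loss may be smaller when capacities are determined by distances in the plane.

## Appendix A: Proof of Lemma 5

Let each outer node choose its neighbors as an independent, uniformly random set of $u$ inner nodes. For large $M$, we have $1\le g\le\sqrt u$, and there are at least $M/2$ outer nodes.

Fix a set of $gu$ inner nodes. Using $1-z\ge e^{-z/(1-z)}$ for $0\le z<1$, the probability that a given outer node has no neighbor in this set is
$$
\prod_{l=0}^{u-1}\Big(1-\frac{gu}{u^2-l}\Big)\ge\Big(1-\frac g{u-1}\Big)^u\ge\exp\Big(-g-\frac{g(g+1)}{u-1-g}\Big).
$$
For large $M$, this is at least $e^{-g-2}\ge2u^2/M$. The set therefore contains a neighbor of every outer node with probability at most $(1-2u^2/M)^{M/2}\le e^{-u^2}$.

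There are at most $2^{u^2}$ sets of inner nodes, and $2^{u^2}e^{-u^2}<1$. Hence, for some choice of the graph, every set of $gu$ inner nodes misses an outer node. The same then holds for all smaller sets. ∎

## Appendix B: A Five Node Example

Place nodes at positions $-2,-1,0,1,2$ on a line, with the source at $0$. Let $C_{ij}=1/|i-j|^2$ for $i\ne j$, which is the capacity law used in [1, Section III-D]. The packet is to be broadcast.

Every schedule begins with the source transmitting for time $1$. Nodes $\pm1$ then decode, and nodes $\pm2$ have residual $3/4$. With one transmitter per stage, there are two choices up to symmetry.

- The source continues until nodes $\pm2$ decode. The delay is $4$.
- Node $1$ transmits for time $3/4$, until node $2$ decodes. Node $-2$ is left with residual $3/4-1/12=2/3$, and its best incoming link has capacity $1$. The best delay is $1+3/4+2/3=29/12$.

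Thus $T_0=29/12$.

Suppose instead that nodes $1$ and $-1$ each transmit for time $27/40$. Each of the nodes $\pm2$ receives $(27/40)(1+1/9)=3/4$ and decodes. Therefore
$$
T_{opt}\le\frac{47}{20}<\frac{29}{12}=T_0,
$$
contrary to [1, Theorem 4].

The proof sketched in [1] reuses the unicast argument, which discards the nonnegativity constraints on the lengths of later stages because they are inactive. In a broadcast they can be active. Here, time sharing makes the last two nodes decode together, so the final stage has length zero.
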